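\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,times,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}
\title{Adaptive elastic-net shrinkage dominates the group quantile estimator\\ for every error distribution under a Gaussian design}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Elastic-net penalties are used in quantile models in order to estimate the parameters more accurately, but the oracle property does not show that they do. In this paper we prove a finite-sample Stein theorem for regression quantiles. The design is Gaussian with unknown mean and covariance, and the number $r$ of variables satisfies $K\log\log n\le r\le n/K$. We apply an adaptive elastic-net shrinkage to the groups of the quantile estimator, tuned by the absolute residual of rank $2\sqrt{nr\tau(1-\tau)}$. This reduces the mean squared error for every value of the parameters and for every error vector without ties. The errors need no moments, density, symmetry or mutual independence. For regular i.i.d.\ errors, the same rule asymptotically performs like the corresponding James--Stein rule in a Gaussian model with known variance. If the rank is taken more than ten times larger, the worst-case relative risk can diverge. The main step of the proof uses Gaussian isoperimetry to control designs of exponentially small probability, which may carry most of the risk.
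\end{abstract}

\section{Introduction}
\subsection{Motivation and literature review}
The quantile method of Koenker and Bassett \cite{KB} is chosen when little is known about the errors of a linear model. For grouped explanatory variables whose number diverges with the sample size, Ciuperca \cite{Ciu} combines it with the adaptive elastic-net penalty of Zou and Zhang \cite{ZZ}. The stated aim is to improve the accuracy of the estimators. The theorems of \cite{Ciu} concern the convergence rate and the oracle property, and the gain in accuracy is supported by simulations with a Gaussian design and Normal or Cauchy errors. Other group penalties for quantile models are studied in \cite{Kou,Lv}.

The oracle property cannot give a gain which holds for all parameter values. Estimators that are consistent in selection have unbounded maximal scaled risk \cite{LP}. Moreover, since the quantile score is bounded, a fixed ridge penalty confines the estimator to a ball which does not depend on the responses. This leaves the following question. Can a data-driven shrinkage give a substantial gain and never be worse than the quantile estimator, whatever the parameters and the error distribution?

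For least squares the answer is classical. A suitable ridge penalty, depending on the parameters, reduces the risk \cite{HK}. The James--Stein estimator \cite{JS} does so for all parameters under Gaussian errors; see \cite{Bar} for Gaussian designs and \cite{Bock} for general covariance matrices. Cellier, Fourdrinier and Robert \cite{CFR} show that one rule works for all spherically symmetric errors. Their argument relies on the linearity of least squares. Beyond spherical symmetry, the known improvements use the error law or bounds on some of its characteristics \cite{Brown,ES,FGRS}. For robust estimators, dominance has been proved for asymptotic risks in fixed dimension: see Sen and Saleh \cite{SS} for M-estimators, Kim and White \cite{KW} for least absolute deviations, and Hansen \cite{Han} for a general local theory. To our knowledge, no finite-sample dominance theorem for regression quantiles is uniform over the error distribution.

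The obstacle is the amount of shrinkage, which must not exceed about twice the unknown squared error of the estimator. The usual estimates of this error pass through the error density \cite{Sid,HS,Koe}, which need not exist. The estimate of Bellec and Koriyama \cite{BK} requires a differentiable loss. In addition, for contaminated errors the quantile estimator can be almost exact on most designs and very inaccurate on an exponentially rare set of designs. The risk is then carried by this rare set, and consistency of a scale estimate is not enough.

\subsection{Contribution of the present paper}
We answer the question positively for Gaussian designs. The tuning parameters are read from one order statistic of the absolute residuals, and the resulting estimator dominates the quantile estimator conditionally on each error vector (Theorem \ref{th_dom}). This rests on a comparison between that order statistic and the estimation error, which remains valid when rare designs are weighted by their contribution to the risk (Theorem \ref{th_cal}). For regular errors the rule applies the full James--Stein amount of shrinkage, so the guarantee has no first-order cost (Theorem \ref{th_asy}).

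The results have three limits. The design is Gaussian and independent of the errors. The penalty is added to a quadratic criterion centred at the quantile estimator, in the spirit of Wang and Leng \cite{WL}, and not to the quantile process itself. Finally, the estimator can set whole groups to zero, but we do not claim consistency in selection.

Section \ref{s_model} presents the model and the assumptions. Section \ref{s_res} defines the estimator and states its properties. Section \ref{s_alg} describes the computation. The proofs are given in Section \ref{s_proofs}.

\section{Model}\label{s_model}
We consider $g$ groups of $p$ explanatory variables, put $r=gp$, and observe
\[
Y_i=\sum_{j=1}^gX_{i,j}^t\beta^0_j+\eps_i=X_i^t\beta^0+\eps_i,\qquad i=1,\dots,n.
\]
The errors are not centred, so they absorb any intercept. For a fixed $\tau\in(0,1)$, let $\rho_\tau(u)=u(\tau-\ind_{u<0})$, and let $G(v)=\sum_i\rho_\tau(v_i)$ for $v\in\R^n$. The group quantile estimator is
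\begin{equation}\label{qr}
(\widetilde b,\widetilde\beta)=\argmin_{b\in\R,\ \beta\in\R^r}\ \sum_{i=1}^n\rho_\tau(Y_i-b-X_i^t\beta),
\end{equation}
and its residuals are $R_i=Y_i-\widetilde b-X_i^t\widetilde\beta$. We define
\begin{equation}\label{ms}
m=\big\lceil2\sqrt{nr\tau(1-\tau)}\,\big\rceil,\qquad
s=\text{the $m$th smallest of }|R_1|,\dots,|R_n|,\qquad
\widehat\sigma^2=\frac{ns^2}{r}.
\end{equation}
Zero residuals are included in this ranking.

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix, and $\one=(1,\dots,1)^t\in\R^n$. The standard normal density and distribution function are $\varphi$ and $\Phi$. The standard Gaussian measure on $\R^n$ is $\gamma$. Unless otherwise stated, $c$ and $C$ are positive constants which depend only on $\tau$ and may change from line to line. The centred Gram matrix is $S=\sum_i(X_i-\overline X)(X_i-\overline X)^t$. With $\Sigma$ the covariance matrix of $X_i$, the in-sample and out-of-sample errors are
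\[
W=\|S^{1/2}(\widetilde\beta-\beta^0)\|,\qquad \alpha=\|\Sigma^{1/2}(\widetilde\beta-\beta^0)\|.
\]

\subsection{Assumptions}
\begin{description}
\item[(A1)] The $X_i$ are i.i.d.\ Gaussian vectors with unknown mean and unknown positive definite covariance matrix $\Sigma$.
\item[(A2)] The vector $\eps=(\eps_1,\dots,\eps_n)^t$ is independent of the design, and its coordinates are almost surely distinct.
\item[(A3)] $K_0\log\log n\le r\le n/K_0$, where $K_0$ is a sufficiently large constant depending only on $\tau$.
\end{description}
Assumption (A2) allows $\eps$ to be any deterministic vector without ties. For large $n$, (A3) covers $g\asymp n^c$ for every $0<c<1$ and fixed $p$. We make no attempt to compute $K_0$.

Some randomness of the design is needed. With a fixed design and unrestricted errors, every data set is compatible with $\beta^0=\widetilde\beta$, so $\widetilde\beta$ cannot be improved.

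\section{Finite-sample and asymptotic properties}\label{s_res}
Let $A$ be a matrix with $r$ columns, which may depend on $S$. We estimate $\theta^0=A\beta^0$, the main example being one group $\beta^0_j$. Put
\[
\widetilde\theta=A\widetilde\beta,\qquad \Gamma=AS^{-1}A^t,\qquad
k=(\tr\Gamma-2\|\Gamma\|)\,\ind_{\tr\Gamma\ge4\|\Gamma\|},\qquad \lambda=k\widehat\sigma^2 .
\]
Fix $\kappa\in[0,1]$, and split $\lambda$ into $\lambda_1=\kappa\lambda$ and $\lambda_2=(1-\kappa)\lambda$. Our adaptive elastic-net estimator is
\begin{equation}\label{est}
\widehat\theta=\argmin_\theta\Big\{\frac12\|\theta-\widetilde\theta\|^2+\lambda_1\frac{\|\theta\|}{\|\widetilde\theta\|}+\frac{\lambda_2}2\frac{\|\theta\|^2}{\|\widetilde\theta\|^2}\Big\}
=\frac{(\|\widetilde\theta\|^2-\lambda_1)_+}{\|\widetilde\theta\|^2+\lambda_2}\;\widetilde\theta,
\end{equation}
with $\widehat\theta=0$ if $\widetilde\theta=0$. For $\kappa=0$ this is an adaptive ridge rule. For $\kappa=1$ it is an adaptive group LASSO, which here has the positive-part James--Stein form.

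\begin{theorem}\label{th_dom}
Under (A1)--(A3), for every $\beta^0$, $A$ and $\kappa$, almost surely on $\{k>0\}$,
\[
\E\big[\|\widehat\theta-\theta^0\|^2\,\big|\,S,\eps\big]\le
\E\big[\|\widetilde\theta-\theta^0\|^2\,\big|\,S,\eps\big]
-\frac1{100}\,\E\Big[\frac{\lambda^2}{\lambda+\|\theta^0\|^2}\,\Big|\,S,\eps\Big].
\]
The three expectations are finite, and the last one is strictly positive. On $\{k=0\}$ we have $\widehat\theta=\widetilde\theta$.
\end{theorem}

Three choices of $A$ are of particular interest.
\begin{itemize}
\item Let $A$ select group $j$, with $p\ge5$. Then $\Gamma$ has a positive density on the positive definite matrices, so $\PP[k>0]>0$. Hence
\[
\E\|\widehat\beta_j-\beta^0_j\|^2<\E\|\widetilde\beta_j-\beta^0_j\|^2\qquad\text{for all } j=1,\dots,g,
\]
for every $\beta^0$ and every error distribution satisfying (A2) for which the right-hand side is finite.
\item Let $A\beta=\{(S^{-1})_{jj}\}^{-1/2}\beta_j$, with $p\ge4$. Then $\Gamma=I_p$ and $k=p-2$. Every group is improved in its standardized norm, however the variables are correlated.
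\item Let $A=S^{1/2}$. Then $k=r-2$, and the loss is the in-sample prediction error of the slopes.
\end{itemize}

Theorem \ref{th_dom} is deduced from the following properties of the statistic $s$.

\begin{theorem}\label{th_cal}
Suppose that (A1) and (A2) hold and that $r\le n/K_1$, for a sufficiently large $K_1=K_1(\tau)$. Then:\\
(i) Conditionally on $\eps$, with probability at least $1-3e^{-cr}$,
\[
\frac{\alpha}{\sqrt{2\log(n/r)}}\le s\le1.37\,\alpha .
\]
(ii) Let $\ell:[0,\infty)\to[0,\infty)$ satisfy $u^2\ell(t)\le\ell(ut)\le u^4\ell(t)$ for all $t\ge0$ and $u\ge1$. Then
\[
\E\big[\ell(s)\,\ind_{ns^2>1.9W^2}\,\big|\,\eps\big]\le C\Big((\log n)^4e^{-cr}+\frac1n\Big)\,\E[\ell(s)\,|\,\eps].
\]
\end{theorem}

What matters in (ii) is that $1.9<2$, since a James--Stein rule tolerates overestimation of the variance by a factor of up to two. The next theorem shows that the rule is not conservative when the errors are regular.

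\begin{theorem}\label{th_asy}
Suppose that (A1) and (A2) hold, that $r\to\infty$ and that $r/n\to0$. Let the errors be i.i.d., with a fixed density $f$ which is continuous and positive at their $\tau$-quantile $\xi$. Put $\sigma^2=\tau(1-\tau)f(\xi)^{-2}$. Then:\\
(i) $\widehat\sigma\to\sigma$ in probability.\\
(ii) On an enlarged probability space there is a vector $\eta\sim{\cal N}(0,I_r)$, independent of $S$, with the following property. If $\theta^*$ is rule (\ref{est}) applied to $\theta^0+\sigma AS^{-1/2}\eta$ with $\lambda=k\sigma^2$, then
\[
\|\widehat\theta-\theta^*\|^2\le o_\PP(1)\big(\|AS^{-1/2}\eta\|^2+\tr\Gamma\big),
\]
where the factor $o_\PP(1)$ does not depend on $A$, $\kappa$ or $\beta^0$. For $\kappa=1$, with $v=\sigma^2\tr\Gamma$,
\begin{equation}\label{oracle}
\E\big[\|\theta^*-\theta^0\|^2\,\big|\,S\big]\le\frac{v\|\theta^0\|^2}{v+\|\theta^0\|^2}+4\sigma^2\|\Gamma\|.
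\end{equation}
\end{theorem}

Inequality (\ref{oracle}) is the classical Gaussian oracle inequality. Here $v$ is the risk without shrinkage, and the first term on the right is the risk of the best constant shrinkage factor, chosen with knowledge of $\theta^0$. For a standardized non-significant group, the limiting risk falls from $p\sigma^2$ to at most $4\sigma^2$.

For regular errors, residuals of many other ranks would also give a consistent estimate of $\sigma$. The following remark shows that a larger rank destroys Theorem \ref{th_dom}.

\begin{remark}\label{rk_wide}
Assume (A1), $r/\log n\to\infty$, $r/n\to0$ and $k>0$. Let $10m<m'\le n$, and replace $s$ in $\widehat\sigma$ by $(m/m')s'$, where $s'$ is the $m'$th smallest absolute residual. Then the supremum, over $\beta^0$ and $\eps$, of the ratio of the conditional risks of $\widehat\theta$ and $\widetilde\theta$ tends to infinity.
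\end{remark}

Outside the range (A3), and in particular for a fixed number of groups, we can still prove dominance. The amount of shrinkage is then given by a compactness argument and may be very small.

\begin{remark}\label{rk_all}
Assume (A1), (A2) and $4\le r\le n-2$. Put $\lambda'=k\|R\|^2/r$. There is a constant $c_0=c_0(n,r,\tau)>0$ such that, on $\{k>0\}$ and for every $\beta^0$, the estimator
$\{1-c_0\lambda'/(\lambda'+\|\widetilde\theta\|^2)\}\,\widetilde\theta$
has strictly smaller risk than $\widetilde\theta$, conditionally on $(S,\eps)$.
\end{remark}

\section{Algorithm}\label{s_alg}
For fixed $\tau$ and $\kappa$, the group estimators are computed as follows.
\begin{description}
\item[\it Step 1.] Solve the linear program (\ref{qr}).
\item[\it Step 2.] Compute $\widehat\sigma^2$ by (\ref{ms}), and invert $S$.
\item[\it Step 3.] For $j=1,\dots,g$, apply (\ref{est}) with $\widetilde\theta=\widetilde\beta_j$ and $\Gamma=(S^{-1})_{jj}$.
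\end{description}
Only one quantile fit is needed, with no bandwidth to choose and no search over a grid of tuning parameters.

\section{Proofs}\label{s_proofs}
We condition on $\eps$ everywhere except in the proof of Theorem \ref{th_asy}. Two classical results will be used.

\begin{theorem}[\cite{Bor,DS}]\label{classical}
(i) If $F\subset\R^n$ is a Borel set and $F_d$ is its open $d$-neighbourhood, then $\gamma(F_d)\ge\Phi(\Phi^{-1}(\gamma(F))+d)$.\\
(ii) For $N\ge r$, the singular values of an $N\times r$ standard Gaussian matrix lie within $\sqrt r+t$ of $\sqrt N$, with probability at least $1-2e^{-t^2/2}$.
\end{theorem}

\subsection{Reduction to a sphere}
The optimality condition for (\ref{qr}) gives a vector $\psi\in\partial G(R)$ with
\begin{equation}\label{kkt}
\sum_i\psi_i=0,\qquad\sum_i\psi_iX_i=0 .
\end{equation}
Here $\psi_i\in[\tau-1,\tau]$, and $\psi_i=\tau-\ind_{R_i<0}$ when $R_i\ne0$.

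Almost surely, any $r+1$ of the vectors $(1,X_i)$ are linearly independent. Almost surely also, no sum $\sum_{i\notin I}\psi_i(1,X_i)$ with $|I|\le r$ and $\psi_i\in\{\tau-1,\tau\}$ lies in the span of the vectors indexed by $I$. For such a design and any responses, every minimizer has at least $r+1$ zero residuals. The set of minimizers is therefore finite and convex, so the minimizer is unique. Since the errors are distinct, $\alpha>0$.

Let $X_c$ be the centred design matrix and ${\cal E}\subset\one^\perp$ its column space. We can write
\[
R=\eps-\widehat b\one-w,\qquad w=X_c(\widetilde\beta-\beta^0)\in{\cal E},\qquad\|w\|=W,
\]
where $(\widehat b,w)$ minimizes $G(\eps-b\one-w)$ over $\R\times{\cal E}$. Thus $(R,s,W)$ is a function of $(\eps,{\cal E})$. For fixed $\eps$ it is bounded, because $G(R)\le G(\eps)$.

By rotation invariance in $\one^\perp$, the matrix $Q=X_cS^{-1/2}$ is a uniformly distributed orthonormal frame of $\one^\perp$, independent of $S$. It follows that ${\cal E}$ is uniform and independent of $S$. It also follows that, given $(S,{\cal E})$, the vector $S^{1/2}(\widetilde\beta-\beta^0)=Q^tw$ is uniform on the sphere of radius $W$. Representations of this type are well known for M-estimators \cite{EK}. The next lemma is the superharmonicity argument of Brandwein and Strawderman \cite{BS}.

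\begin{lemma}\label{l_stein}
Suppose that $k>0$, and let $\lambda>0$ and $\lambda_2\ge0$ be functions of $(S,{\cal E})$. Put $h(x)=1/\max(\lambda,\|x\|^2+\lambda_2)$, $T=\|\theta^0\|^2$ and $y=kW^2/r$. Then
\[
\E\big[\|\widetilde\theta-\lambda h(\widetilde\theta)\widetilde\theta-\theta^0\|^2-\|\widetilde\theta-\theta^0\|^2\,\big|\,S,{\cal E}\big]\le\lambda(\lambda-2y)\,\overline h,
\]
for a number $\overline h$ such that $\{\max(\lambda,\lambda_2)+T+2y\}^{-1}\le\overline h\le h(\theta^0)$.
\end{lemma}

\begin{proof}
Write $\widetilde\theta=x(u)=\theta^0+Bu$, where $B=AS^{-1/2}$ and $u$ is uniform on the sphere of radius $W$. Note that $BB^t=\Gamma$. Let $\overline h$ be the average of $h(x(u))$ over the ball of radius $W$.

With $D=\|x\|^2+\lambda_2$, the Laplacian of $1/D$ with respect to $u$ is $-2D^{-2}\tr\Gamma+8D^{-3}x^t\Gamma x$. This is nonpositive because $\tr\Gamma\ge4\|\Gamma\|$. Hence $h(x(u))=\min(1/\lambda,1/D)$ is superharmonic. Its average over the sphere is therefore at most $\overline h$, and $\overline h\le h(\theta^0)$. The lower bound on $\overline h$ follows from Jensen's inequality and $\tr\Gamma\le2k$.

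Since $h\|x\|^2\le1$, the difference of the losses is at most $\lambda^2h-2\lambda u^t(hB^tx)$. The field $hB^tx$ is Lipschitz in $u$, and its divergence is at least $h\tr\Gamma-2h^2x^t\Gamma x\ge kh$. By the divergence theorem, the average of $u^t(hB^tx)$ over the sphere is at least $(W^2/r)k\overline h=y\overline h$.
\end{proof}

\noindent{\bf Proof of Theorem \ref{th_dom}, given Theorem \ref{th_cal}.}
Estimator (\ref{est}) equals $\widetilde\theta-\lambda h(\widetilde\theta)\widetilde\theta$, with $\lambda_2\le\lambda$. Fix $S$ with $k>0$, and let $\ell(s)=\lambda^2/(\lambda+T)$, where $\lambda=kns^2/r$ and $\ell(0)=0$. This function satisfies the condition of Theorem \ref{th_cal}(ii).

If $ns^2\le1.9W^2$, then $\lambda\le1.9y$. The bound of Lemma \ref{l_stein} is then at most
\[
-\frac{0.1\,\lambda y}{\lambda+T+2y}\le-\frac{0.05\,\lambda^2}{2\lambda+T}\le-\frac{\ell(s)}{40},
\]
where we used $y\ge\lambda/2$. In all cases, that bound is at most $\lambda^2h(\theta^0)\le2\ell(s)$.

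The pair $(s,W)$ is independent of $S$. Under (A3), Theorem \ref{th_cal}(ii) gives $\E[\ell(s)\ind_{ns^2>1.9W^2}]\le\E\ell(s)/200$. The difference of the risks is thus at most
\[
\Big(-\frac1{40}+\frac{2+1/40}{200}\Big)\E\ell(s)\le-\frac{\E\ell(s)}{100}.
\]
Finally, $\E\ell(s)>0$ by Theorem \ref{th_cal}(i).\hfill$\blacksquare$

\subsection{Typical designs}
By equivariance, the law of $(R,W,\alpha)$ depends neither on $\beta^0$ nor on the mean and covariance of the design. From now on $\beta^0=0$, and the design is a standard Gaussian matrix $Z$ with rows $Z_i^t$. Then $\alpha=\|\widetilde\beta\|$. Put
\[
q=n/r,\qquad\nu=rq^{1/4},\qquad\zeta=\sqrt{2\log q}.
\]
We take $q$ large, and $o(\cdot)$ refers to $q\to\infty$, uniformly in $r$ and $\eps$. We have
\begin{equation}\label{sizes}
m\asymp r\sqrt q,\qquad r\log q+\log n=o(\nu),\qquad\zeta^2\nu=o(m),\qquad n\Phi(-\zeta)\le n\varphi(\zeta)\le r.
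\end{equation}
We also use $\varphi(x)/(1+|x|)\le\Phi(-|x|)\le2\varphi(x)$. For $a>0$, define $b(a)$, $N(a,b)$ and $N(a)$ by
\[
\sum_i\Phi\Big(\frac{b(a)-\eps_i}a\Big)=n\tau,\qquad N(a,b)=\sum_i\varphi\Big(\frac{\eps_i-b}a\Big),\qquad N(a)=N(a,b(a)).
\]

\begin{lemma}\label{l_det}
The function $N(a)$ is strictly increasing, and $N(\alpha_*)=0.49m$ for some $\alpha_*>0$. Suppose that $v\in\R^n$ has at most $C\nu$ coordinates larger than $t$ in absolute value, and that $b$ minimizes $G(\eps-v-b\one)$. Then at least $m$ coordinates of $\eps-v-b\one$ have absolute value at most $2(\zeta\alpha_*+t)$.
\end{lemma}

\begin{proof}
Let $x_i=(\eps_i-b(a))/a$, and let $\overline x$ be the mean of the $x_i$ with weights $\varphi(x_i)$. Differentiating the equation for $b(a)$ gives $a\,dx_i/da=\overline x-x_i$. Hence $aN'(a)=\sum_i\varphi(x_i)(x_i-\overline x)^2>0$. Since the errors are distinct, $N(0+)\le\varphi(0)$. Also $N(\infty)=n\varphi(\Phi^{-1}(\tau))>m$. So $\alpha_*$ exists.

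Now take $a=\alpha_*$ and $J=\{i:|x_i|\le\zeta\}$. Then $\sum_{i\in J}\varphi(x_i)\ge0.49m-r$, which implies $|J|\ge1.2m$. Moreover,
\[
\#\{i:x_i\le\zeta\}-n\tau=\sum_{x_i\le\zeta}\Phi(x_i)-\sum_{x_i>\zeta}\Phi(-x_i)\ge\frac{0.49m-r}{1+\zeta}-r>C\nu .
\]
In the same way, $\#\{i:x_i\ge-\zeta\}-n(1-\tau)>C\nu$. Since $b$ is a sample $\tau$-quantile of the $\eps_i-v_i$, we get $|b-b(\alpha_*)|\le\zeta\alpha_*+t$. The claimed bound therefore holds for all but $C\nu$ of the indices in $J$.
\end{proof}

Let $b_0$ be the error of rank $\lceil n\tau\rceil$. Put $\psi^0_i=\tau-\ind_{\eps_i<b_0}$, except at the index where $\eps_i=b_0$. At that index, choose $\psi^0_i\in[\tau-1,\tau]$ so that $\sum_i\psi^0_i=0$. Then $\|\psi^0\|^2=n\tau(1-\tau)+O(1)$, and so
\begin{equation}\label{chi}
\|Z^t\psi^0\|=\big(\tfrac12+o(1)\big)\,m\,\chi_r/\sqrt r,
\end{equation}
where $\chi_r$ has the chi distribution with $r$ degrees of freedom.

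\begin{lemma}\label{l_typ}
Put $x_i=(\eps_i-\widetilde b)/\alpha$, $\widetilde N=\sum_i\varphi(x_i)$ and $M(t)=\sum_i\int_{-t}^t\varphi(x_i+u)\,du$. There is an event $\Omega$, with $\PP[\Omega^c]\le e^{-\nu}$, on which:\\
(a) $W^2=n\alpha^2(1+o(1))$, and at most $C\nu$ of the $|Z_i^t\widetilde\beta|$ exceed $\zeta\alpha$;\\
(b) the numbers $\sum_i\Phi(-x_i)-n\tau$, $\ N(\alpha)-\widetilde N$ and $\|Z^t\psi^0\|-\widetilde N$ are all $o(\widetilde N+m)$;\\
(c) $\#\{i:|R_i|\le t\alpha\}=M(t)+o(M(t)+m)$, uniformly in $t>0$.
\end{lemma}

\begin{proof}
Let $H\subset\R^{r+1}$ be an intersection of at most three half-spaces, and let $n_H=\#\{i:(\eps_i,Z_i)\in H\}$. With probability at least $1-e^{-\nu}/3$,
\begin{equation}\label{vc}
|n_H-\E n_H|\le C\big(\sqrt{\nu\,\E n_H}+\nu\big)\qquad\text{for all }H.
\end{equation}
This is the relative deviation inequality of Vapnik and Chervonenkis \cite{Vap}. We recall the argument, because our points are not identically distributed. Let $n'_H$ be the count for an independent copy of $Z$. By Sauer's lemma, the sets $H$ cut at most $(Cq)^{3(r+2)}=e^{o(\nu)}$ subsets out of the $2n$ points. Exchange each point with its copy at random and apply Hoeffding's inequality. This gives $|n_H-n'_H|^2\le C\nu(n_H+n'_H)$ for all $H$, outside an event of probability $e^{-2\nu}$. For each fixed $H$, Chebyshev's inequality gives $|n'_H-\E n_H|\le2\sqrt{\E n_H}$ with probability at least $3/4$. Conditioning on $Z$ and choosing an $H$ which violates (\ref{vc}) yields the claim.

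Let $\Omega$ be the event on which (\ref{vc}) holds, $\|S/n-I_r\|\le C\sqrt{\nu/n}$, and
\begin{equation}\label{rows}
\sum_{i\in I}|Z_i^tv|\le C\nu\zeta\qquad\text{whenever }|I|\le\nu\text{ and }\|v\|=1 .
\end{equation}
By Theorem \ref{classical}(ii) and a union bound over $I$, we have $\PP[\Omega^c]\le e^{-\nu}$. On $\Omega$, for every unit vector $v$, at most $C\nu$ of the $|Z_i^tv|$ exceed $\zeta$, by (\ref{vc}) and (\ref{sizes}). This proves (a). Claim (c) is (\ref{vc}) applied to a slab. Applied to a hyperplane, (\ref{vc}) also shows that at most $C\nu$ residuals vanish.

We turn to (b). Expectations below are computed for fixed $(b,\beta)$ and then evaluated at $(\widetilde b,\widetilde\beta)$, which is allowed because (\ref{vc}) is uniform. Put $\Delta=(\nu\widetilde N)^{1/2}+\nu$, so that $\zeta\Delta=o(\widetilde N+m)$. Let
\[
I_i=\ind_{R_i<0},\qquad J_i=\ind_{\eps_i<\widetilde b},\qquad J_i^0=\ind_{\eps_i<b_0}.
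\]
Each of $I_i-J_i$ and $I_i-J^0_i$ is a difference of two indicators of intersections of two half-spaces. We have $\sum_i\E|I_i-J_i|=\sum_i\Phi(-|x_i|)\le2\widetilde N$. Hence (\ref{vc}) gives $|\sum_iI_i-\sum_i\Phi(-x_i)|\le C\Delta$. By (\ref{kkt}), $|\sum_iI_i-n\tau|\le C\nu$. Thus
\begin{equation}\label{bal}
\Big|\sum_i\Phi(-x_i)-n\tau\Big|\le C\Delta .
\end{equation}

The differences $\Phi(-x_i)-\Phi((b(\alpha)-\eps_i)/\alpha)$ all have the same sign. Moreover, $|\varphi(u)-\varphi(u')|\le\zeta|\Phi(u)-\Phi(u')|+2\varphi(\zeta)$ for all $u,u'$. So (\ref{bal}) gives $|N(\alpha)-\widetilde N|\le C\zeta\Delta$.

The $J_i-J^0_i$ also have a common sign. Using (\ref{bal}) again, we obtain
\[
\sum_i\E|I_i-J_i^0|\le2\widetilde N+\Big|\sum_iJ_i-\sum_iJ^0_i\Big|\le C(\widetilde N+\nu).
\]
Let $v$ be a unit vector. By (\ref{kkt}) and (\ref{rows}),
\[
v^tZ^t\psi^0=v^tZ^t(\psi^0-\psi)=\sum_i(I_i-J_i^0)Z_i^tv+O(\nu\zeta).
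\]
The last sum has expectation $\widetilde Nv^t\widetilde\beta/\alpha$. Write $Z_i^tv$ as $\int_0^\zeta(\ind_{Z_i^tv>t}-\ind_{Z_i^tv<-t})\,dt$ plus a remainder. By (\ref{vc}) applied for each $t$, the integral part of the sum is within $C\zeta\Delta$ of its expectation. The remainder is nonzero for at most $C\nu$ indices, so it contributes $O(\nu\zeta)$ by (\ref{rows}). Its expected contribution is at most $2n\varphi(\zeta)\le2r$ in absolute value. Therefore $\|Z^t\psi^0-\widetilde N\widetilde\beta/\alpha\|\le C\zeta\Delta$, which completes (b).
\end{proof}

\subsection{Exceptional designs}
The bound on $\PP[\Omega^c]$ is not sufficient, because $s$ may be arbitrarily larger on $\Omega^c$ than on $\Omega$. The next lemma shows that a rare event on which $s$ overestimates the error is accompanied by a much more probable event on which $s$ is almost as large.

\begin{lemma}\label{l_rare}
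Let $t>0$. Let ${\cal B}$ be an event with $\PP[{\cal B}]\le e^{-\nu}$, on which $t\le s<2t$, $ns^2>1.9W^2$ and $W\ge s/4$. Then there is an integer $j\ge\log_2n$ such that
\[
\PP[{\cal B}]\le2^{-5j}\,\PP[s\ge2^{-j}t].
\]
\end{lemma}

\begin{proof}
We may suppose that $\PP[{\cal B}]>0$. Let $G_0=\min_bG(\eps-b\one)$. Recall that $G$ is positively homogeneous and $\sqrt n$-Lipschitz.

\smallskip\noindent\textit{Step 1: from designs to one Gaussian vector.}
On ${\cal B}$ we have $t/4\le W\le2t\sqrt n$. Since some residual vanishes, $\widehat b$ is within $W$ of some $\eps_i$. There is thus a deterministic list of at most $n^3$ pairs $(a,b)$, one of which satisfies
\[
|W/a-\sqrt n|\le1,\qquad\sqrt n\,|\widehat b-b|\le a .
\]
Fix a pair which does so on an event ${\cal B}'\subset{\cal B}$ of probability at least $n^{-3}\PP[{\cal B}]$. Then $a\ge t/(8\sqrt n)$. Put $y=(\eps-b\one)/a$, and let $F$ be the set of values taken on ${\cal B}'$ by
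\[
z^\circ=y-R/a=\{w+(\widehat b-b)\one\}/a .
\]
Every $z^\circ\in F$ has the following properties.
\begin{itemize}
\item $\|z^\circ\|\le\sqrt n+2$ and $G(y-z^\circ)\le G_0/a$.
\item Fewer than $m$ coordinates of $y-z^\circ$ have absolute value below $1.3$, because $s/a>1.3$.
\item There is $\psi\in\partial G(y-z^\circ)$ with $\psi^tz^\circ=0$, by (\ref{kkt}).
\end{itemize}

Given the design, let $U$ be uniform on the unit sphere of ${\cal E}$. Let $\chi_{n-1}$ and $\xi_0\sim{\cal N}(0,1)$ be independent of each other and of everything else. Since ${\cal E}$ is uniform in $\one^\perp$, the vector $\chi_{n-1}U+\xi_0\one/\sqrt n$ has law $\gamma$. The unit sphere of ${\cal E}$ is covered by $(3\sqrt q)^r$ caps of radius $q^{-1/2}$. So, given a design in ${\cal B}'$, we have
\[
\|U-w/W\|\le q^{-1/2},\qquad|\chi_{n-1}-\sqrt n|\le1,\qquad|\xi_0|\le1
\]
with probability at least $c(3\sqrt q)^{-r}$. In that case the Gaussian vector is within $\sqrt r+4$ of $z^\circ$. By (\ref{sizes}), it follows that $\gamma(F_{6\sqrt r})\ge e^{-o(\nu)}\PP[{\cal B}]$.

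The set $F_{6\sqrt r}$ contains a ball of radius $\sqrt r$ whose centre has norm at most $2\sqrt n$. Hence we also have $\gamma(F_{6\sqrt r})\ge e^{-Cn\log q}$. Define $K=\max\{\nu,-\log\gamma(F_{6\sqrt r})\}$ and $K'=\min(K,n)$. Then
\begin{equation}\label{K}
\nu\le K'\le K\le CK'\log q,\qquad\gamma(F_{6\sqrt r})\ge e^{-K},\qquad\PP[{\cal B}]\le e^{-K+o(K')}.
\end{equation}

\smallskip\noindent\textit{Step 2: enlargement.}
Let $\delta>0$ be a small constant, to be chosen in terms of $\tau$ only, and put $d=\delta\sqrt{K'}$. For large $q$ we have $6\sqrt r\le d$ and $\Phi^{-1}(e^{-K})\le-\sqrt K$. Since $(\log\Phi)'(-u)\ge u$, Theorem \ref{classical}(i) gives
\[
\gamma(F_{2d})\ge e^{-K+\delta K'/2}.
\]
Remove from $F_{2d}$ the points whose $m$ largest absolute coordinates have a sum above $d\sqrt n$. By a union bound over index sets and signs, the removed set has measure at most $(2en/m)^m\exp\{-d^2n/(2m)\}$. This is at most $e^{-K}$, because $d^2n/m\ge c\delta^2K'\sqrt q$, while $m\log(2en/m)$ and $K$ are $o(K'\sqrt q)$. The remaining set $F'$ satisfies $\gamma(F')\ge\frac12e^{-K+\delta K'/2}$.

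\smallskip\noindent\textit{Step 3: a shift which lowers the quantile loss.}
Let $\pi(z)$ be the coordinatewise projection of $y-z$ on $[\tau-1,\tau]$. Take $z\in F'$, and $z^\circ\in F$ within $2d$ of it. Then $\|z\|\le2\sqrt n$. The vector $\pi(z^\circ)-\psi$ has fewer than $m$ nonzero coordinates, all in $[-1,1]$. Since $\psi^tz^\circ=0$,
\begin{equation}\label{orth}
|z^t\pi(z)|\le\|z\|\,\|\pi(z)-\pi(z^\circ)\|+|z^t(\pi(z^\circ)-\psi)|+|(z-z^\circ)^t\psi|\le7d\sqrt n .
\end{equation}
Also,
\begin{equation}\label{few}
\#\{i:|y_i-z_i|<1\}\le m+(2d/0.3)^2\le m+45d^2\le n/2 .
\end{equation}

Let $\tau_*=\min(\tau,1-\tau)$ and $\mu=6d/(\tau_*^2\sqrt n)$, so that $\mu\le1/2$ for small $\delta$. Define $\Psi(z)=z+\mu\pi(z)$. Replacing $z$ by $\Psi(z)$ moves each $y_i-z_i$ towards zero without changing its sign. By (\ref{few}), for $z\in F'$,
\begin{equation}\label{desc}
G(y-\Psi(z))\le G(y-z)-\frac{\mu\tau_*^2n}2\le\frac{G_0}a+2d\sqrt n-3d\sqrt n\le\frac{G_0}a-1 .
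\end{equation}

The map $\Psi$ acts on each coordinate by a strictly increasing piecewise linear function. Its slope is $1-\mu$ where $y_i-z_i\in(\tau-1,\tau)$, and $1$ elsewhere. By a change of variables, (\ref{orth}) and (\ref{few}),
\[
\gamma(\Psi(F'))\ge\gamma(F')\exp\{-7\mu d\sqrt n-\mu^2n/2-2\mu(m+45d^2)\}\ge\gamma(F')\,e^{-C\delta^2K'}.
\]
Here we used $\mu m\le Cd\sqrt r\le Cd^2$, and $C$ does not depend on $\delta$. The gain in Step 2 is linear in $\delta$, whereas this cost is quadratic. Fix $\delta$ so that $C\delta^2\le\delta/8$. For large $q$ we obtain
\[
\gamma(\Psi(F'))\ge3e^{-K+\delta K'/4}.
\]

\smallskip\noindent\textit{Step 4: return to the quantile estimator.}
Suppose that the first column of $Z$ belongs to $\Psi(F')$. By (\ref{desc}), the fit with intercept $b$ and slope $(a,0,\dots,0)^t$ has loss at most $G_0-a$. On the other hand, $G(R)\ge G_0-\sqrt n\,W$. Hence $W\ge a/\sqrt n\ge t/(8n)$.

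It remains to pass from $W$ to $s$. For a set $I$ of $m$ indices, project $R_I$ on the orthogonal complement of $\one_I$ and $\eps_I$ in $\R^I$. In an orthonormal basis the result is $-Z^{(I)}\widetilde\beta$, where $Z^{(I)}$ is a standard Gaussian $(m-2)\times r$ matrix. Therefore
\[
\sqrt m\,s\ge\alpha\,\min_I\sigma_{\min}(Z^{(I)}),
\]
where $\sigma_{\min}$ is the smallest singular value. This singular value is at least $r^{-1/2}$ times the smallest distance from a column to the span of the others. Each such distance has the law $\chi_{m-r-1}$, so it is below $u\le1$ with probability at most $u^{m-r-1}\le u^{m/2}$.

Take $u=n^{-4}e^{-2K/m}$. Outside an event of probability $rn^mu^{m/2}\le e^{-K}$, we have $s\ge u\alpha/n$. Outside another event of probability at most $e^{-K}$, we have $\|Z\|\le n$ and hence $W\le n\alpha$. Consequently,
\[
\PP\big[s\ge t\,n^{-8}e^{-2K/m}\big]\ge e^{-K+\delta K'/4}.
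\]
Let $j=\lceil\log_2(n^8e^{2K/m})\rceil$. By (\ref{sizes}) and (\ref{K}), $j=o(K')$. Comparison with the last inequality of (\ref{K}) proves the lemma.
\end{proof}

\subsection{Proofs of the remaining statements}
\noindent{\bf Proof of Theorem \ref{th_cal}.}
We start from the identity
\[
M(t)=\sum_i\varphi(x_i)\int_{-t}^t\cosh(x_iu)\,e^{-u^2/2}\,du .
\]
Since $\cosh\ge1$, it gives $M(1.37)\ge\sqrt{2\pi}\,(2\Phi(1.37)-1)\widetilde N\ge2.07\widetilde N$. Treating the indices with $|x_i|>2\zeta$ separately, it also gives $M(1/\zeta)\le8\widetilde N/\zeta+r$.

On $\Omega\cap\{\alpha\ge\alpha_*\}$, Lemma \ref{l_typ}(b) yields $\widetilde N\ge(0.49-o(1))m$. Since $2.07\times0.49>1.01$, parts (c) and (a) of that lemma show that
\begin{equation}\label{good}
s\le1.37\alpha\quad\text{and}\quad ns^2\le1.9W^2\qquad\text{on }\Omega\cap\{\alpha\ge\alpha_*\}.
\end{equation}
Next apply Lemma \ref{l_det}, first with $v=Z\widetilde\beta$ and $t=\zeta\alpha_*$, and then with $v=w$ and $t=W$. We get
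\begin{equation}\label{upper}
s\le4\zeta\alpha_*\ \text{ on }\Omega\cap\{\alpha<\alpha_*\},\qquad\qquad s\le2\zeta\alpha_*+2W\ \text{ always}.
\end{equation}

\textit{(i)} Let ${\cal T}=\Omega\cap\{0.495m\le\|Z^t\psi^0\|\le m\}$. By (\ref{chi}), $\PP[{\cal T}]\ge1-3e^{-cr}$. On ${\cal T}$, Lemma \ref{l_typ}(b) gives $N(\alpha)>0.49m$ and $\widetilde N\le2m$. Hence $\alpha>\alpha_*$, so that (\ref{good}) applies. Also $M(1/\zeta)=o(m)$, so that $s\ge\alpha/\zeta$.

\textit{(ii)} By enlarging $C$, we may suppose that $\PP[{\cal T}]\ge1/2$. Then $\E\ell(s)\ge\ell(\alpha_*/\zeta)/2$. The event ${\cal D}=\{ns^2>1.9W^2\}$ is disjoint from ${\cal T}$. Therefore
\[
\E\big[\ell(s)\ind_{{\cal D}\cap\{s\le4\zeta\alpha_*\}}\big]\le3e^{-cr}(4\zeta^2)^4\,\ell(\alpha_*/\zeta)\le C(\log n)^4e^{-cr}\,\E\ell(s).
\]

By (\ref{good}) and (\ref{upper}), the event ${\cal D}'={\cal D}\cap\{s>4\zeta\alpha_*\}$ is contained in $\Omega^c$, and $W\ge s/4$ on it. We apply Lemma \ref{l_rare} to ${\cal D}'\cap\{t\le s<2t\}$ for every $t\in2^{\mathbb Z}$, and we bound the resulting term by the sum over all admissible $j$. This gives
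\begin{align*}
\E[\ell(s)\ind_{{\cal D}'}]&\le\sum_{j\ge\log_2n}2^{-5j}\sum_{t\in2^{\mathbb Z}}\ell(2t)\,\PP[s\ge2^{-j}t]\\
&\le\sum_{j\ge\log_2n}2^{4-j}\sum_{t\in2^{\mathbb Z}}\ell(t)\,\PP[s\ge t]\ \le\ \frac Cn\,\E\ell(s).
\end{align*}
The last step uses $\ell(t)\le(t/s)^2\ell(s)$ for $t\le s$.\hfill$\blacksquare$

\medskip\noindent{\bf Proof of Theorem \ref{th_asy}.}
\textit{(i)} Apply the relative deviation inequality to the i.i.d.\ errors and the class of intervals, and integrate it over the level sets of $\varphi$. With probability tending to one, for all $a$ and $b$,
\[
|N(a,b)-\E N(a,b)|\le C\big(\sqrt{\E N(a,b)\log n}+\log n\big).
\]
Consequently $N(a,b)=naf(\xi)(1+o_\PP(1))$, uniformly for $a\asymp\sqrt{r/n}$ and $b$ in any shrinking neighbourhood of $\xi$. For such $a$, the Glivenko--Cantelli theorem gives $b(a)\to\xi$.

By (\ref{chi}) and Lemma \ref{l_typ}(b), $N(\alpha)=(1/2+o_\PP(1))m$. Since $N$ is increasing,
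\[
\alpha=\frac{m}{2nf(\xi)}(1+o_\PP(1))=\sigma\sqrt{r/n}\,(1+o_\PP(1)).
\]
Relation (\ref{bal}) then gives $\widetilde b\to\xi$ in probability. For each fixed $t$, we thus have
\[
M(t)=\int_{-t}^tN(\alpha,\widetilde b+u\alpha)\,du=tm(1+o_\PP(1)).
\]
By Lemma \ref{l_typ}(c), $s/\alpha\to1$ in probability. This proves (i). By Lemma \ref{l_typ}(a), we also have $W/\sqrt r\to\sigma$.

\textit{(ii)} In the original model, put $\eta=\chi_rS^{1/2}(\widetilde\beta-\beta^0)/W$, with $\chi_r$ independent of the data. This vector is standard Gaussian and independent of $S$. The two vectors to which rule (\ref{est}) is applied differ by $(W/\chi_r-\sigma)AS^{-1/2}\eta$. The two values of $\sqrt\lambda$ differ by $\sqrt k\,|\widehat\sigma-\sigma|$. As a function of $(\widetilde\theta,\sqrt\lambda)$, the rule is homogeneous of degree one and Lipschitz on the unit sphere, uniformly in $\kappa$ and in the dimension. It is therefore globally Lipschitz, and the first claim follows.

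For (\ref{oracle}), if $k=0$ the risk is $v\le4\sigma^2\|\Gamma\|$. Otherwise let $x\sim{\cal N}(\theta^0,\sigma^2\Gamma)$ and $\lambda=v-2\sigma^2\|\Gamma\|$. By Stein's identity and Jensen's inequality, the risk of $(1-\lambda/\|x\|^2)x$ is at most
\[
v-\lambda^2\,\E\|x\|^{-2}\le v-\frac{\lambda^2}{v+\|\theta^0\|^2}\le\frac{v\|\theta^0\|^2}{v+\|\theta^0\|^2}+4\sigma^2\|\Gamma\| .
\]
Taking the positive part does not increase the risk. Indeed, in an eigenbasis of $\Gamma$, the conditional mean of $x^t\theta^0$ given the absolute coordinates of $x$ is nonnegative.\hfill$\blacksquare$

\medskip\noindent{\bf Proof of Remark \ref{rk_wide}.}
Choose distinct errors, of which $\lfloor n\tau\rfloor-5m$ are within $n^{-20}$ of $-1$, another $10m$ are within $n^{-20}$ of $0$, and the others are within $n^{-20}$ of $1$. Then $N(n^{-10})=(10\varphi(0)+o(1))m>3m$. On ${\cal T}$ we have $N(\alpha)\le2m$. Hence $\alpha\le n^{-10}$, $W=o(1)$ and $s'=1+o(1)$ on ${\cal T}$.

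Since $W\le Cn$ always, $\E W^2\le o(1)+Cn^2e^{-cr}=o(1)$. The risk of $\widetilde\theta$, which equals $\tr\Gamma\;\E W^2/r$, is thus $o(\tr\Gamma)$.

On ${\cal T}$, the modified $\lambda$ equals $(1+o(1))\lambda_0$, where $\lambda_0=knm^2/(rm'^2)\ge c\tr\Gamma$. Choose $\beta^0$ such that $\|\theta^0\|^2=\lambda_0$. On ${\cal T}$, rule (\ref{est}) then multiplies $\widetilde\theta=\theta^0+o(\sqrt{\lambda_0})$ by a factor of at most $1/2+o(1)$. Its risk is at least $\lambda_0/5\ge c\tr\Gamma$ for large $n$.\hfill$\blacksquare$

\medskip\noindent{\bf Proof of Remark \ref{rk_all}.}
Let $V_1$ and $W_1$ be the values of $\|R\|^2$ and $W$ for the normalized errors $e=(\eps-\overline\eps\one)/\|\eps-\overline\eps\one\|$. Both $V_1$ and $W_1^2$ are bounded by a constant $L=L(n,\tau)$.

For almost every design, the minimizer in (\ref{qr}) is unique for all responses, and so it is continuous in the responses. Hence $\E[V_1W_1^2]$ is continuous in $e$ on the whole unit sphere of $\one^\perp$. It is also positive there. Indeed, $V_1>0$ almost surely because $r\le n-2$, and $W_1>0$ when the first column of $Z$ is close enough to $e$. By compactness, $\E[V_1W_1^2]\ge c_1(n,r,\tau)>0$.

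Put $u=k\|\eps-\overline\eps\one\|^2/r$, so that $\lambda'=uV_1$ and $y=uW_1^2$. Apply Lemma \ref{l_stein} with $\lambda=c_0\lambda'$ and $\lambda_2=\lambda'$, where $c_0\le1$. The difference of the risks is at most
\[
\E\Big[\frac{c_0^2\lambda'^2}{\lambda'+T}-\frac{2c_0\lambda'y}{\lambda'+T+2y}\Big]\le\frac{u^2}{Lu+T}\Big(c_0^2L^2-\frac{2c_0c_1}3\Big).
\]
This is negative for sufficiently small $c_0$.\hfill$\blacksquare$

\end{document}
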